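# Sharp growth bounds for the Dykstra-like algorithm with two monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dykstra-like algorithm of Bauschke and Combettes converges for two maximal monotone operators under a range condition, and for two subdifferentials as soon as their domains intersect. We determine how large its iterates can be for two maximal monotone operators whose domains merely intersect. In a Hilbert space of dimension $d$, the worst-case size of the $n$th iterate, for normalized data, is of exact order $\min\{d,\ln(n+1)\}$. In particular, the iterates are bounded in finite dimension, although they can fail to converge in the plane. In infinite dimension they can grow logarithmically along a subsequence. For linear operators, the worst case over the first $n$ iterates is of order $\min\{\ln(d+1),\ln(n+1)\}$, so nonlinearity makes the dependence on the dimension exponentially worse. In all our examples, one of the two operators is the normal cone operator of a line.

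**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 42B25, 47H09, 47J25, 65K05.

**Keywords:** Dykstra's algorithm, Littlewood–Paley decomposition, lower bound, maximal monotone operator, resolvent

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space of dimension $d\in\{1,2,\ldots,+\infty\}$, and $J_A=(\mathrm{Id}+A)^{-1}$ is the resolvent of $A\colon\mathcal H\to2^{\mathcal H}$. The letters $c$ and $C$ stand for strictly positive absolute constants, whose values may change from one occurrence to the next.

Dykstra's algorithm [6, 10] computes the projection of a point onto the intersection of two closed convex sets. Bauschke and Combettes [3] replaced its projectors by the resolvents of two maximal monotone operators $A$ and $B$. Given $z\in\mathcal H$, their iteration starts from $x_0=z$ and $p_0=q_0=0$, and reads

$$
(\forall n\in\mathbb N)\quad
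\begin{cases}y_n=J_B(x_n+p_n)\\ p_{n+1}=x_n+p_n-y_n\end{cases}
\quad\text{and}\quad
\begin{cases}x_{n+1}=J_A(y_n+q_n)\\ q_{n+1}=y_n+q_n-x_{n+1}.\end{cases}
\tag{1.1}
$$

**Theorem 1.1** [3, Theorem 2.4] *If $z\in\operatorname{ran}(\mathrm{Id}+A+B)$, then $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ converge strongly to $J_{A+B}z$. Otherwise, $\|p_n\|\to+\infty$ and $\|q_n\|\to+\infty$.*

For subdifferentials, a condition on the domains can replace the range condition.

**Theorem 1.2** [3, Theorem 3.3(i)] *Let $A=\partial f$ and $B=\partial g$, where $f$ and $g$ are proper lower semicontinuous convex functions whose domains intersect. Then $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ converge strongly to $\operatorname{prox}_{f+g}z$.*

These theorems leave open the behavior of $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ for general maximal monotone operators such that

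$$
\operatorname{dom}A\cap\operatorname{dom}B\neq\varnothing.\tag{1.2}
$$

The parallel version of (1.1) for several operators in [8] (see also [9]) retains a range condition. The analyses in [11, 13] need none, but they rely on a dual objective function, which general monotone operators do not have. For the Douglas–Rachford algorithm, inclusions without solutions are studied in [7] when one operator is uniformly monotone and $3^*$ monotone. We know of no earlier result in the literature that decides whether the iterates of (1.1) converge, or even remain bounded, under (1.2).

Our aim is to find how much of Theorem 1.2 survives under (1.2). The answer is simplest to state when $0\in A0\cap B0$ and $\|z\|=1$. For $n\geq1$, the supremum of $\max_{k\le n}\|x_k\|$ over such data is, up to absolute constant factors, as follows.

| Maximal monotone operators $A$ and $B$ | Worst case |
|---|---|
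| subdifferentials | $1$ |
| linear | $\min\{\ln(d+1),\ln(n+1)\}$ |
| arbitrary | $\min\{d,\ln(n+1)\}$ |

The first line is classical (Remark 2.5), and the last is our main result. Its upper bound is proved in Section 2. It shows that (1.2) guarantees bounded iterates in finite dimension, even when $\|p_n\|$ and $\|q_n\|$ tend to $+\infty$. Section 3 provides the matching lower bound and a nonconvergent example in the plane. Linear operators are treated in Section 4, where we also obtain unbounded iterates in infinite dimension.

## 2 The upper bound

We begin with the notation and the standard facts that will be used.

**Notation 2.1** An operator $T\colon\mathcal H\to\mathcal H$ is firmly nonexpansive if

$$
(\forall x\in\mathcal H)(\forall y\in\mathcal H)\quad\|Tx-Ty\|^2+\|(\mathrm{Id}-T)x-(\mathrm{Id}-T)y\|^2\le\|x-y\|^2.\tag{2.1}
$$

This holds if and only if $\mathrm{Id}-2T$ is nonexpansive, and if and only if $T$ is the resolvent of a maximal monotone operator [4]. For a sequence $v$ indexed by $\mathbb Z$, we set $\nabla v(t)=v(t+1)-v(t)$ and $\operatorname{var}v=\sum_t|\nabla v(t)|$. For a rapidly decreasing $\varphi\colon\mathbb Z\to\mathbb R$, we set $(\varphi*v)(t)=\sum_s\varphi(s)v(t-s)$ and $\widehat\varphi(\theta)=\sum_s\varphi(s)e^{-is\theta}$.

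As observed in [3, (2.11)], the iteration (1.1) is equivalent to

$$
\begin{cases}y_n=J_B(z-q_n)\\ p_{n+1}=z-q_n-y_n\end{cases}
\quad\text{and}\quad
\begin{cases}x_{n+1}=J_A(z-p_{n+1})\\ q_{n+1}=z-p_{n+1}-x_{n+1}.\end{cases}
\tag{2.2}
$$

Under (1.2), we fix $\bar x\in\operatorname{dom}A\cap\operatorname{dom}B$, $a\in A\bar x$, and $b\in B\bar x$, and we set

$$
\zeta=z-\bar x-a-b\quad\text{and}\quad M=\|\zeta\|+\|a\|.\tag{2.3}
$$

If $0\in A0\cap B0$, we can take $\bar x=a=b=0$, so that $M=\|z\|$.

**Proposition 2.2** *Suppose that (1.2) holds, and set $u_n=q_n-a-\zeta/2$. Then the following hold for all $h$, $k$, $l$, and $n$ in $\mathbb N$.*

(i) $\|u_0\|\le M$ *and* $\|u_{n+1}\|^2\le\|u_n\|^2+M^2$.

(ii) $\sum_{k<n}\|y_k-\bar x\|\le2Mn$.

(iii) $\|y_k-y_l\|^2+\|u_{k+1}-u_{l+1}\|^2\le\|u_k-u_l\|^2$.

(iv) $\|u_{n+h}-u_n\|\le3M\sqrt h$.

*Proof.* (i) and (ii): If $w+r+r'=\zeta$, then

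$$
\|r-\zeta/2\|^2+\|w-\zeta/2\|^2+2\langle w\mid r\rangle=\|r'-\zeta/2\|^2+\|\zeta\|^2/4.
$$

Apply this to $(w,r,r')=(y_n-\bar x,\,p_{n+1}-b,\,q_n-a)$ and to $(w,r,r')=(x_{n+1}-\bar x,\,q_{n+1}-a,\,p_{n+1}-b)$. In both cases $\langle w\mid r\rangle\ge0$ by monotonicity. Hence

$$
\|u_{n+1}\|^2+\|y_n-\bar x-\zeta/2\|^2\le\|u_n\|^2+\|\zeta\|^2/2.
$$

Since $u_0=-a-\zeta/2$, we obtain (i). Summation gives $\sum_{k<n}\|y_k-\bar x-\zeta/2\|^2\le M^2(1+n/2)$, and (ii) follows from the Cauchy–Schwarz inequality.

(iii): Apply (2.1) to $J_B$ and then to $J_A$ in (2.2).

(iv): For $h\geq 1$, (iii) and (i) yield $\|u_{n+h}-u_n\|\le\|u_h-u_0\|\le M(\sqrt{h+1}+1)\le3M\sqrt h$. $\square$

The dimension enters through the next result. An orbit of an isometry of $\mathbb R^d$ is a discrete screw line in the sense of [15], and it has at most $d/2$ rotation frequencies. It can therefore come close to equality in an estimate such as (iv) at only $O(d)$ dyadic scales $h$. We show that this remains true when the squared distances are only required to have controlled variation. The tool is the classical Littlewood–Paley decomposition [16].

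**Proposition 2.3** *Suppose that $d<+\infty$, let $K\ge0$, let $u\colon\mathbb Z\to\mathcal H$, and set $D_h(t)=\|u(t+h)-u(t)\|^2$. Suppose that, for every integer $h\ge1$,*

$$
\sup D_h\le K^2h\quad\text{and}\quad\operatorname{var}D_h\le K^2h.\tag{2.4}
$$

*Then, for every $J\in\mathbb N$,*

$$
\sum_{i=0}^{J}2^{-i/2}\Bigg(2^{-J}\sum_{t=0}^{2^J-1}\|u(t+2^i)-u(t)\|\Bigg)\le CKd.\tag{2.5}
$$

*Proof.* We may assume that $K=1$. Fix an even $C^\infty$ function $\eta\colon\mathbb R\to[0,1]$ which equals $1$ on $[-\pi,\pi]$ and has compact support in $]{-2\pi},2\pi[$. Define $\varphi_j$ by $\widehat{\varphi_j}(\theta)=\eta(2^j\theta)$ for $|\theta|\le\pi$. Then $\varphi_0$ is the unit mass at $0$. For $j\ge1$, we have $\varphi_j(s)=2^{-j}\chi(2^{-j}s)$ for a fixed Schwartz function $\chi$. Hence

$$
\sum_s\big(1+2^{-j}|s|\big)\big(|\varphi_j(s)|+2^j|\nabla\varphi_j(s)|\big)\le C.\tag{2.6}
$$

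Since $\|u(t)-u(0)\|\le\sqrt{|t|}$, all the convolutions below converge absolutely.

Let $(\psi_j)_{j\in\mathbb N}$ be either of the two families

$$
(\varphi_j-\varphi_{j+1})_{j\in\mathbb N}\quad\text{and}\quad\big(2^j\nabla(\varphi_j-\varphi_{j+1})\big)_{j\in\mathbb N}.\tag{2.7}
$$

Then $\sum_s\psi_j(s)=0$ and $\sum_s(1+2^{-j}|s|)|\psi_j(s)|\le C$. Moreover, on $[-\pi,\pi]$, $\widehat{\psi_j}(\theta)$ vanishes unless $2^{-j-1}\pi\le|\theta|\le2^{1-j}\pi$. Set $v_j=2^{-j/2}\psi_j*u$. By (2.4),

$$
\|v_j(t)\|\le2^{-j/2}\sum_s|\psi_j(s)|\,\|u(t-s)-u(t)\|\le C.\tag{2.8}
$$

We first show that distant scales are nearly orthogonal at most times. Let $k\ge j+3$ and set $g(t)=\langle(\psi_j*u)(t)\mid(\psi_k*u)(t)\rangle$. Since both kernels have sum zero,

$$
g(t)=-\frac12\sum_{s,s'}\psi_j(s)\psi_k(s')\|u(t-s)-u(t-s')\|^2.
$$

Therefore (2.4) gives

$$
\operatorname{var}g\le\frac12\sum_{s,s'}|\psi_j(s)|\,|\psi_k(s')|\,|s-s'|\le C2^k.\tag{2.9}
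$$

On the other hand, $(\varphi_{j+3}*g)(t)=\sum_{s,s'}\kappa(s,s')\langle u(t-s)\mid u(t-s')\rangle$, where

$$
\kappa(s,s')=\sum_r\varphi_{j+3}(r)\psi_j(s-r)\psi_k(s'-r).
$$

The Fourier transform of $\kappa$ is $\widehat{\varphi_{j+3}}(\theta+\theta')\widehat{\psi_j}(\theta)\widehat{\psi_k}(\theta')$. If the last two factors are nonzero, the distance from $\theta+\theta'$ to $2\pi\mathbb Z$ is at least $2^{-j-1}\pi-2^{1-k}\pi\ge2^{-j-2}\pi$, so the first factor vanishes. Thus $\kappa=0$ and $\varphi_{j+3}*g=0$. As $\varphi_{j+3}$ has sum $1$, (2.6) and (2.9) yield

$$
\sum_{t\in\mathbb Z}|g(t)|=\sum_{t\in\mathbb Z}|g(t)-(\varphi_{j+3}*g)(t)|\le\sum_s|s|\,|\varphi_{j+3}(s)|\operatorname{var}g\le C2^{j+k}.\tag{2.10}
$$

Next, we use the dimension. Denote by $\mathsf E$ the average over $t\in\{0,\ldots,2^{J+1}-1\}$. Set $\varepsilon_j=2^{(j-J)/4}$, so that $\sum_{j\le J}\varepsilon_j\le C$, and set

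$$
\Lambda(t)=\sum_{\substack{0\le j,k\le J\\|j-k|\ge3}}\frac{|\langle v_j(t)\mid v_k(t)\rangle|}{\varepsilon_j\varepsilon_k}.
$$

By (2.10), $\mathsf E|\langle v_j\mid v_k\rangle|\le C\varepsilon_j^2\varepsilon_k^2$ when $|j-k|\ge3$. Hence $\mathsf E\Lambda\le C$.

Fix $t$, and consider the indices $j\le J$ in one residue class modulo $3$ for which $\|v_j(t)\|^2>\varepsilon_j^2\Lambda(t)$. The corresponding vectors $v_j(t)/\varepsilon_j$ have a strictly diagonally dominant Gram matrix. They are therefore linearly independent, and there are at most $d$ of them. Consequently, $\|v_j(t)\|\le\varepsilon_j\sqrt{\Lambda(t)}$ for all but at most $3d$ indices $j\le J$. Using (2.8) for the exceptional indices and averaging, we obtain

$$
\sum_{j=0}^J\mathsf E\|v_j\|\le Cd+C\,\mathsf E\sqrt\Lambda\le Cd.\tag{2.11}
$$

It remains to recover the increments of $u$. Let $\alpha_j$ and $\alpha_j'$ be the values of $\mathsf E\|v_j\|$ for the first and the second family in (2.7), respectively. Write

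$$
u=\varphi_{J+1}*u+\sum_{j=0}^Jw_j,\quad\text{where}\quad w_j=(\varphi_j-\varphi_{j+1})*u.
$$

Then $\mathsf E\|w_j\|=2^{j/2}\alpha_j$ and $\mathsf E\|\nabla w_j\|=2^{-j/2}\alpha_j'$. For $0\le i\le J$, it follows that

$$
2^{-i/2}2^{-J}\sum_{t=0}^{2^J-1}\|w_j(t+2^i)-w_j(t)\|\le4\min\big\{2^{(j-i)/2}\alpha_j,\,2^{(i-j)/2}\alpha_j'\big\}\le4\cdot2^{-|i-j|/2}(\alpha_j+\alpha'_j).
$$

By (2.11), the sum of these quantities over $i$ and $j$ is at most $Cd$. Finally, $\nabla\varphi_{J+1}$ has sum zero, so (2.6) gives $\|\nabla(\varphi_{J+1}*u)(t)\|\le C2^{-J/2}$ as in (2.8). The contribution of $\varphi_{J+1}*u$ to (2.5) is thus at most $C\sum_{i\le J}2^{(i-J)/2}\le C$. $\square$

We can now bound the iterates.

**Theorem 2.4** *Let $z\in\mathcal H$, let $A$ and $B$ be maximal monotone operators satisfying (1.2), and let $\bar x$ and $M$ be as in (2.3). Then the sequences generated by (1.1) satisfy*

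$$
(\forall n\ge1)\quad\|x_n-\bar x\|+\|y_n-\bar x\|\le CM\min\{d,\ln(n+1)\}.\tag{2.12}
$$

*In particular, $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ are bounded if $\mathcal H$ is finite-dimensional.*

*Proof.* By Proposition 2.2, $\|x_{n+1}-y_n\|=\|u_{n+1}-u_n\|\le3M$ and $\|y_0-\bar x\|\le2M$. It is therefore enough to bound $\|y_n-\bar x\|$ for $n\ge1$.

Set $J=\lfloor\log_2n\rfloor$ and $m_h=h^{-1}\sum_{k=n}^{n+h-1}y_k$. We have $m_1=y_n$. Since $2^{J+1}>n$, Proposition 2.2(ii) gives $\|m_{2^{J+1}}-\bar x\|\le4M$. Hence

$$
\|y_n-\bar x\|\le4M+\sum_{i=0}^J\|m_{2^{i+1}}-m_{2^i}\|.\tag{2.13}
$$

Telescoping Proposition 2.2(iii) yields $\sum_{k\ge n}\|y_{k+h}-y_k\|^2\le\|u_{n+h}-u_n\|^2$. By the Cauchy–Schwarz inequality,

$$
\|m_{2h}-m_h\|=\frac1{2h}\Bigg\|\sum_{k=n}^{n+h-1}(y_{k+h}-y_k)\Bigg\|\le\frac{\|u_{n+h}-u_n\|}{2\sqrt h}\le\frac{3M}2.\tag{2.14}
$$

This proves that $\|y_n-\bar x\|\le CM\ln(n+1)$.

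Now suppose that $d<+\infty$. Set $u(t)=u_t$ for $t\ge0$ and $u(t)=0$ for $t<0$, and fix $h\ge1$. The sequence $D_h$ of Proposition 2.3 vanishes for $t<-h$. By Proposition 2.2, it increases by at most $M^2$ at each of the $h$ steps from $t=-h-1$ to $t=-1$, it increases by at most $9M^2h$ at the next step, and it is nonincreasing on $\mathbb N$. As $D_h\ge0$, (2.4) holds with $K^2=20M^2$.

Furthermore, $\|u_{n+h}-u_n\|\le\|u_{t+h}-u_t\|$ whenever $0\le t<2^J$. Proposition 2.3 therefore gives

$$
\sum_{i=0}^J2^{-i/2}\|u_{n+2^i}-u_n\|\le CMd.
$$

In view of (2.13) and (2.14), we conclude that $\|y_n-\bar x\|\le CMd$. $\square$

**Remark 2.5** Suppose that $A=\partial f$, $B=\partial g$, and $0\in A0\cap B0$, and normalize $f(0)=g(0)=0$. The conjugates $f^*$ and $g^*$ are then nonnegative and vanish at $0$. It is well known (see [11, 13]) that (2.2) alternately minimizes $g^*(p)+f^*(q)+\|z-p-q\|^2/2$ in $p$ and in $q$. Hence $\|x_n\|\le\|z\|$ in every dimension.

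**Remark 2.6** Assumption (1.2) cannot be dropped from the last assertion of Theorem 2.4. For two disjoint closed convex sets whose distance is not attained, a situation that occurs in $\mathbb R^2$, Dykstra's iterates tend to infinity in norm [2].

## 3 The lower bound

In this section we prescribe a trajectory and then find an operator that produces it. This way of building examples is a familiar one for nonexpansive operators; see [12] and, recently, [5].

**Notation 3.1** We write $\mathcal H=\mathbb R\oplus\mathcal G$, and we set $z=(1,0)$ and $V=\mathbb R\times\{0\}$. We take for $B$ the normal cone operator $N_V$. Thus $0\in B0$, and $J_B$ is the projector onto $V$. If $s_n$ is the component of $q_n$ in $\mathcal G$, then $p_{n+1}=(0,-s_n)$, and (2.2) gives

$$
x_{n+1}=J_A(1,s_n)\quad\text{and}\quad q_{n+1}=(1,s_n)-x_{n+1}.\tag{3.1}
$$

**Proposition 3.2** *Let $I$ be $\{1,\ldots,n\}$ or $\{1,2,\ldots\}$, and let $(\xi_k,s_k)_{k\in I}$ be a family in $\mathbb R\times\mathcal G$. Set $s_0=0$ and $\dot s_k=s_k-s_{k-1}$. Suppose that, for all $k\in I$ and $l\in I\smallsetminus\{k\}$,*

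$$
\langle\dot s_k-\dot s_l\mid s_k-s_l\rangle+(\xi_k-\xi_l)^2\le0,\tag{3.2}
$$

*and that, for all $k\in I$,*

$$
\langle\dot s_k\mid s_k\rangle+\xi_k^2\le1/4.\tag{3.3}
$$

*Then there exists a maximal monotone operator $A$ such that $0\in A0$ and (1.1) produces $x_k=(1/2+\xi_k,-\dot s_k)$ for every $k\in I$. If $I$ is finite and the inequalities are strict, then $A$ can be chosen single-valued and Lipschitz continuous on $\mathcal H$.*

*Proof.* Set $\tilde x_k=(1/2+\xi_k,-\dot s_k)$ and $\tilde q_k=(1/2-\xi_k,s_k)$. Conditions (3.2) and (3.3) state that the set $\Gamma=\{(0,0)\}\cup\{(\tilde x_k,\tilde q_k)\mid k\in I\}$ is monotone. Let $A$ be any maximal monotone operator whose graph contains $\Gamma$. Since $\tilde x_k+\tilde q_k=(1,s_{k-1})$, we have $\tilde x_k=J_A(1,s_{k-1})$. By (3.1) and induction, $(x_k,q_k)=(\tilde x_k,\tilde q_k)$.

Under the additional assumptions, the points $0,\tilde x_1,\ldots,\tilde x_n$ are distinct, and there exists $\theta>0$ such that $\langle x-x'\mid q-q'\rangle\ge\theta\|q-q'\|^2$ for all $(x,q)$ and $(x',q')$ in $\Gamma$. The map $x\mapsto x-2\theta q$, where $(x,q)\in\Gamma$, is then nonexpansive. By Kirszbraun's theorem, it has a nonexpansive extension $S\colon\mathcal H\to\mathcal H$. We take $A=(\mathrm{Id}-S)/(2\theta)$. $\square$

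On the real line every maximal monotone operator is a subdifferential, so (1.2) implies convergence by Theorem 1.2. This fails in the plane.

**Example 3.3** Let $\mathcal G=\mathbb R$, $s_k=\frac25\sqrt k$, and $\xi_k=\frac18\sin(\ln k)$. Then $\dot s_k=\frac25(\sqrt k+\sqrt{k-1})^{-1}$. For $k>l\ge1$, the inequality $\sqrt{k-1}-\sqrt{l-1}\ge\sqrt k-\sqrt l$ gives

$$
(\dot s_l-\dot s_k)(s_k-s_l)\ge\frac2{25}\,\frac{(\sqrt k-\sqrt l)^2}{\sqrt{kl}}\ge\frac{\ln^2(k/l)}{50}\ge(\xi_k-\xi_l)^2.
$$

Moreover, $\dot s_ks_k+\xi_k^2\le4/25+1/64<1/4$. Proposition 3.2 thus provides maximal monotone operators on $\mathbb R^2$, with $0\in A0\cap B0$, for which the set of cluster points of $(x_n)_{n\in\mathbb N}$ is $[3/8,5/8]\times\{0\}$.

To make $\xi_k$ large, we use a curve which turns simultaneously on circles of radius $2^{-j/2}$ with angular speed $2^j$. Such lacunary curves are standard in the theory of snowflake embeddings; cf. [1]. Here the circles are created one at a time, from the finest to the coarsest, and a square-root coordinate compensates for the resulting expansion. They then shrink slightly, on their own time scales, just before a common final time. Each of them allows $\xi_k$ to gain a fixed amount.

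**Proposition 3.4** *There exist absolute constants $\mu>0$ and $\kappa>0$ with the following property. For every $J\in\mathbb N$, setting $t_0=2^{-J-1}$ and $\xi(t)=\mu\ln(4/(4-t))$, there exists a $C^\infty$ curve $U\colon[t_0,4-t_0]\to\mathbb R^{2J+3}$ such that the following hold for all $s$ and $t$ in $[t_0,4-t_0]$.*

(i) $\langle U'(t)-U'(s)\mid U(t)-U(s)\rangle+(\xi(t)-\xi(s))^2\le-\kappa(t-s)^2$.

(ii) $\langle U'(t)\mid U(t)\rangle+\xi(t)^2\le1/8$.

(iii) $U(t_0)=0$*, and $\|U^{(m)}(t)\|\le C8^J$ for $0\le m\le3$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\vartheta\colon\mathbb R\to[0,1]$ which vanishes on $]{-\infty},1/2]$ and equals $1$ on $[1,+\infty[$. For $x>0$, set

$$
\gamma(x)=x^{-1/4}\big(1-\vartheta(x/2)\big)\quad\text{and}\quad g(x)=\int_x^{+\infty}\gamma.
$$

Then $\gamma(x)=x^{-1/4}$ for $x\le1$, and $\gamma(x)=g(x)=0$ for $x\ge2$. Moreover, $0\le g\le3$ and $|\gamma'(x)|\le Cx^{-5/4}$.

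Let $\varepsilon\in\,]0,1/6]$ be an absolute constant to be fixed below; until then, the constants $C$ do not depend on it. For $0\le j\le J$, set $h_j=2^{-j}$ and

$$
R_j(t)=\vartheta\Big(\frac t{h_j}\Big)-\varepsilon g\Big(\frac{4-t}{h_j}\Big).\tag{3.4}
$$

The second term vanishes for $t\le2$, and the first equals $1$ for $t\ge1$. Thus $0\le R_j\le1$ and $R_j(t_0)=0$. For $t\ge1$,

$$
R_j(t)\ge1-3\varepsilon\ge1/2\quad\text{and}\quad h_jR_j'(t)=-\varepsilon\gamma\big((4-t)/h_j\big)\le0.\tag{3.5}
$$

Define a curve in $\mathbb C^{J+1}=\mathbb R^{2J+2}$ by

$$
W(t)=\Big(\sqrt{h_j}\,R_j(t)\,e^{it/h_j}\Big)_{0\le j\le J}.
$$

Take $s<t$ in $[t_0,4-t_0]$. Set $\alpha=4-t$, $\beta=4-s$, and

$$
\Theta=\frac{(t-s)^2}{t^2},\qquad\omega=\omega(\alpha,\beta)=\big(\beta^{1/4}-\alpha^{1/4}\big)\big(\alpha^{-1/4}-\beta^{-1/4}\big).
$$

Since $\omega=2\cosh\big(\tfrac14\ln(\beta/\alpha)\big)-2=(\beta/\alpha)^{1/4}\big(1-(\alpha/\beta)^{1/4}\big)^2$, we have

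$$
\frac{\ln^2(\beta/\alpha)}{16}\le\omega\le\Big(\frac\beta\alpha\Big)^{1/4}\Big(1-\frac\alpha\beta\Big)^2\le\sqrt2\,\alpha^{-1/4}.\tag{3.6}
$$

In particular,

$$
\alpha\ge1\quad\Rightarrow\quad\omega\le C\Theta.\tag{3.7}
$$

Now set $E=\langle W'(t)-W'(s)\mid W(t)-W(s)\rangle=\frac12(\partial_s+\partial_t)\|W(t)-W(s)\|^2$ and $c_j=\cos((t-s)/h_j)$. Then

$$
E=\sum_jh_j\Big[R_j'(t)\big(R_j(t)-c_jR_j(s)\big)+R_j'(s)\big(R_j(s)-c_jR_j(t)\big)\Big]\tag{3.8}
$$

or, equivalently,

$$
E=\sum_jh_j\big(R_j(t)-R_j(s)\big)\big(R_j'(t)-R_j'(s)\big)+\sum_jh_j\big(R_j'(t)R_j(s)+R_j(t)R_j'(s)\big)(1-c_j).\tag{3.9}
$$

We claim that, if $\varepsilon$ is small enough,

$$
E\le C\Theta-\frac\varepsilon{100}\,\omega.\tag{3.10}
$$

By (3.7), when $\alpha\ge1$ it suffices to prove that $E\le C\Theta$. We distinguish three cases.

*Case 1: $t\le2$.* The terms of index $j$ in (3.9) vanish unless $s/h_j$ or $t/h_j$ lies in $]1/2,1[$. There are at most two such indices, and they satisfy $h_j>s$. Each contributes at most

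$$
C\min\{1,(t-s)^2/h_j^2\}\le C\min\{1,(t-s)^2/s^2\}\le4C\Theta.
$$

Since $\alpha\ge2$, this proves (3.10).

*Case 2: $s\ge1$.* The first sum in (3.9) is at most

$$
\varepsilon^2\int_\alpha^\beta\!\!\int_\alpha^\beta\sum_jh_j^{-2}\gamma(x/h_j)\,|\gamma'(y/h_j)|\,dx\,dy.
$$

The integrand is bounded by $Cx^{-1/4}y^{-5/4}\sum_{h_j>x/2}h_j^{-1/2}\le Cx^{-3/4}y^{-5/4}$. Hence the first sum is at most $C\varepsilon^2\omega$. By (3.5), every term of the second sum is nonpositive. This settles the case $\alpha\ge1$.

If $\alpha<1$, there is an index $j$ such that $\alpha\le h_j$ and $\beta/3\le h_j\le2\beta$. Indeed, $h_J/2\le\beta\le3$, so we can take $j=0$ if $\beta>1$, and the smallest $h_j\ge\beta$ otherwise. For this index, $(\beta-\alpha)/h_j\le3<\pi$, and therefore

$$
1-c_j\ge\frac15\Big(\frac{\beta-\alpha}{h_j}\Big)^2\ge\frac1{20}\Big(1-\frac\alpha\beta\Big)^2\quad\text{and}\quad\gamma(\alpha/h_j)\ge\frac34\Big(\frac\beta\alpha\Big)^{1/4}.
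$$

By (3.5) and (3.6), the second sum in (3.9) is at most $-\frac\varepsilon2\gamma(\alpha/h_j)(1-c_j)\le-\varepsilon\omega/60$. Thus $E\le(C\varepsilon^2-\varepsilon/60)\omega$, which gives (3.10) for small $\varepsilon$.

*Case 3: $s<1$ and $t>2$.* Here $\Theta\ge1/4$. At most one of the numbers $h_jR_j'(s)=\vartheta'(s/h_j)$ is nonzero, so the terms of (3.8) that contain $R_j'(s)$ add up to at most $C\Theta$. Next, $R_j(t)-c_jR_j(s)\ge-3\varepsilon$ for every $j$. Since $1<t-s<4$, we also have $c_0\le3/5$, whence $R_0(t)-c_0R_0(s)\ge2/5-3\varepsilon$. Therefore

$$
E\le C\Theta+3\varepsilon^2\sum_j\gamma(\alpha/h_j)-\frac{2\varepsilon}5\gamma(\alpha)\le C\Theta+C\varepsilon^2\alpha^{-1/4}-\frac{2\varepsilon}5\gamma(\alpha).
$$

If $\alpha\ge1$, this is at most $C\Theta$. If $\alpha<1$, then $\gamma(\alpha)=\alpha^{-1/4}$, and (3.10) follows from (3.6) for small $\varepsilon$.

We now fix $\varepsilon$ so that (3.10) holds. The quantity $\langle W'(t)\mid W(t)\rangle=\sum_jh_jR_j'(t)R_j(t)$ never exceeds $\max\vartheta'$. By (3.5), it is at most $-\varepsilon\alpha^{-1/4}/2$ when $\alpha\le1$. Since (3.6) is also valid for $\beta=4$, there is an absolute constant $C_1$ such that

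$$
E\le C_1\Theta-\frac\varepsilon{1600}\ln^2\frac\beta\alpha\quad\text{and}\quad\langle W'(t)\mid W(t)\rangle\le C_1-\frac\varepsilon{1600}\ln^2\frac4\alpha.\tag{3.11}
$$

The function $v(t)=\sqrt t-\sqrt{t_0}$ satisfies

$$
\big(v'(t)-v'(s)\big)\big(v(t)-v(s)\big)=-\frac{(\sqrt t-\sqrt s)^2}{2\sqrt{st}}\le-\frac\Theta8\quad\text{and}\quad v'(t)v(t)\le\frac12.\tag{3.12}
$$

Define $\nu>0$ and $\lambda>0$ by $\nu^2=8(C_1+1)$ and $\lambda^2(\nu^2/2+C_1)=1/8$, and set $U=\lambda(\nu v,W)$. Since $\Theta\ge(t-s)^2/16$, (3.11) and (3.12) yield (i) and (ii) with $\mu=\lambda\sqrt\varepsilon/40$ and $\kappa=\lambda^2/16$.

Finally, $|g^{(m)}(x)|\le Cx^{-m}$ for $0\le m\le3$, so $|R_j^{(m)}|\le Ct_0^{-m}$ on $[t_0,4-t_0]$. The same bound holds for $v^{(m)}$. As $h_j\ge t_0$ and $\sum_jh_j\le2$, (iii) follows from Leibniz's rule. $\square$

The next theorem shows that (2.12) is optimal for all $n$ and $d$.

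**Theorem 3.5** *Let $z$ and $B$ be as in Notation 3.1, and let $n\ge1$. Then there exists a monotone Lipschitz continuous operator $A\colon\mathcal H\to\mathcal H$, depending on $n$, such that $A0=0$ and (1.1) produces*

$$
\|x_n\|\ge c\min\{d,\ln(n+1)\}.\tag{3.13}
$$

*Proof.* Let $J\in\mathbb N$ satisfy $2J+4\le d$. Let $U$ be the curve of Proposition 3.4, regarded as a curve in $\mathcal G$, and let $L=C8^J$ be the bound in item (iii) there. For $0\le k\le n$, set

$$
\delta=\frac{4-2t_0}n,\qquad t_k=t_0+k\delta,\qquad s_k=\frac{U(t_k)}{\sqrt\delta},\qquad\xi_k=\xi(t_k).
$$

Then $s_0=0$ and $\dot s_k=\sqrt\delta\,\big(U'(t_k)+\rho(t_k)\big)$, where

$$
\rho(t)=\int_0^1\big(U'(t-\delta\tau)-U'(t)\big)\,d\tau.
$$

On $[t_1,t_n]$, we have $\|\rho\|\le\delta L$ and $\|\rho'\|\le\delta L$. Hence the left-hand side of (3.2) is at most $(\delta L^2-\kappa)(t_k-t_l)^2$, and that of (3.3) is at most $1/8+\delta L^2$. There is thus an absolute constant $C_2$ such that both inequalities hold strictly whenever $n\ge C_264^J$. In this case, Proposition 3.2 provides a monotone Lipschitz continuous operator $A$ with $A0=0$ and

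$$
\|x_n\|\ge\xi(4-t_0)=\mu(J+3)\ln2.
$$

Taking the largest $J\in\mathbb N$ such that $2J+4\le d$ and $C_264^J\le n$, we obtain (3.13). If no such $J$ exists, then $\min\{d,\ln(n+1)\}\le C$, and it suffices to take $A=0$, for which $x_n=z$. $\square$

**Remark 3.6** In Theorem 3.5, $A+B$ is maximal monotone because $\operatorname{dom}A=\mathcal H$. By Theorem 1.1, the iterates converge to $J_{A+B}z$, whose norm is at most $1$. Thus the order of the bound (2.12) cannot be improved by imposing the range condition, or even by requiring one operator to have full domain.

## 4 The linear case

We call a maximal monotone operator linear if its graph is a vector subspace or, equivalently, if its resolvent is linear. For such operators we express the iterates through Euler means of the partial sums of a bounded power series. The construction uses the standard realization of a bounded analytic function by a contraction [14].

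**Proposition 4.1** *Let $\varphi(\lambda)=\sum_{j\ge0}\varphi_j\lambda^j$ have real coefficients and satisfy $|\varphi|\le1/2$ on the open unit disc, and set $\sigma_k=\varphi_0+\cdots+\varphi_k$. Suppose that $d=+\infty$, or that $\varphi$ is a polynomial of degree less than $d$. Let $z$ and $B$ be as in Notation 3.1. Then there exists a linear maximal monotone operator $A$ such that (1.1) produces*

$$
(\forall n\in\mathbb N)\quad\langle x_{n+1}\mid z\rangle=\frac12-\frac1{2^{n+1}}\sum_{k=0}^n\binom nk\sigma_k.\tag{4.1}
$$

*Proof.* Let $\psi(\lambda)=\sum_{j\ge0}\psi_j\lambda^j$ be the outer function with $\psi(0)>0$ and $|\varphi|^2+|\psi|^2=1$ almost everywhere on the unit circle. Its coefficients are real. By the Fejér–Riesz theorem, if $\varphi$ is a polynomial, then $\psi$ is a polynomial of no higher degree.

Set $\Phi=((\varphi_j,\psi_j))_{j\in\mathbb N}\in\ell^2(\mathbb N;\mathbb R^2)$, and let $L$ be the left shift on this space. The identity $|\varphi|^2+|\psi|^2=1$ means that $\|\Phi\|=1$ and $\Phi\perp L^k\Phi$ for every $k\ge1$. Let $\mathcal G_0$ be the closed span of $\{L^k\Phi\mid k\ge1\}$. Our assumption on $d$ allows us to identify $\mathcal G_0$ with a subspace of $\mathcal G$.

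For $w\in\ell^2(\mathbb N;\mathbb R^2)$, let $\pi(w)$ be the first coordinate of $w_0$. Define a linear operator $S$ on $\mathcal H$ by

$$
(\forall(\alpha,s)\in\mathbb R\oplus\mathcal G_0)\quad S(\alpha,s)=\big(\pi(\alpha\Phi+s),\,L(\alpha\Phi+s)\big),
$$

and by $S=0$ on the orthogonal complement of $\mathbb R\oplus\mathcal G_0$. Since $\|\alpha\Phi+s\|^2=\alpha^2+\|s\|^2$, $S$ is nonexpansive. Hence $(\mathrm{Id}-S)/2=J_A$ for some linear maximal monotone operator $A$.

By (3.1), $s_{n+1}=(s_n+Fs_n)/2$, where $F\colon\mathcal G_0\to\mathcal G_0\colon s\mapsto L(\Phi+s)$ is affine. Therefore

$$
s_n=2^{-n}\sum_{k=0}^n\binom nkF^k0,\quad\text{where}\quad F^k0=L\Phi+\cdots+L^k\Phi.
$$

As $\pi(\Phi+F^k0)=\sigma_k$ and $\langle x_{n+1}\mid z\rangle=(1-\pi(\Phi+s_n))/2$, we obtain (4.1). $\square$

We apply this to the polynomials used by Fejér to construct divergent Fourier series [16, Chapter VIII].

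**Theorem 4.2** *The following hold for the iteration (1.1).*

(i) *Let $z\in\mathcal H$, and let $A$ and $B$ be linear and maximal monotone. Then*

$$
(\forall n\ge1)\quad\|x_n\|+\|y_n\|\le C\|z\|\min\{\ln(d+1),\ln(n+1)\}.
$$

(ii) *Let $z$ and $B$ be as in Notation 3.1, and let $n\ge1$. Then there exists a linear maximal monotone operator $A$ such that $\max_{k\le n}\|x_k\|\ge c\min\{\ln(d+1),\ln(n+1)\}$.*

(iii) *Let $z$ and $B$ be as in Notation 3.1, and suppose that $d=+\infty$. Then there exists a linear maximal monotone operator $A$ such that $\limsup\|x_n\|/\ln n>0$.*

*Proof.* (i): We take $\bar x=a=b=0$ in (2.3), so that $M=\|z\|$. In view of Theorem 2.4 and its proof, it suffices to show that $\|y_n\|\le CM\ln(d+1)$ when $d<+\infty$ and $n\geq 1$.

Set $T=(\mathrm{Id}-J_A)(\mathrm{Id}-J_B)$. By (2.1), $\|J_Bv\|^2+\|Tv\|^2\le\|v\|^2$ for every $v\in\mathcal H$, and hence $\sum_k\|J_BT^kv\|^2\le\|v\|^2$. Summing over an orthonormal basis gives $\sum_k\|J_BT^k\|^2\le d$. Since $\|T\|\le1$, the terms of this series are nonincreasing, so that $\|J_BT^k\|^2\le d/(k+1)$.

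By (2.2), $y_{k+h}-y_k=-J_BT^k(q_h-q_0)$. Proposition 2.2(iv) and (2.14) now yield

$$
\|m_{2h}-m_h\|\le\frac{3M}2\min\Big\{1,\sqrt{dh/n}\Big\}.
$$

In (2.13), the scales $2^i\le n/d$ thus contribute at most $CM$ altogether. There are at most $1+\log_2d$ other scales, and each contributes at most $3M/2$.

(ii) and (iii): Set $N_k=2^{2^k}$ and, for $k\ge2$,

$$
F_k(\lambda)=\lambda^{2N_k}\sum_{N_{k-1}<j\le N_k}\frac{\lambda^{-j}-\lambda^j}j.
$$

The exponents that occur in $F_k$ lie in $[N_k,3N_k]$, and these intervals are pairwise disjoint.

Let $\theta\in\,]0,\pi]$, and consider $\sum_k\big|\sum_{N_{k-1}<j\le N_k}\sin(j\theta)/j\big|$. The terms with $j\le1/\theta$ contribute at most $1$ altogether. By Abel summation, the remaining terms of a block contribute at most $\pi/(j'\theta)$, where $j'$ is their smallest index. This gives at most $\pi$ for the first block concerned, and at most $2\pi$ for all the subsequent ones together. Hence $\sum_k|F_k|\le2(1+3\pi)<22$ on the unit circle. By the maximum principle, for every $m\in\{2,3,\ldots,+\infty\}$, the function

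$$
\varphi=\frac1{44}\sum_{k=2}^mF_k
$$

is bounded by $1/2$ on the open unit disc.

All the partial sums $\sigma_i$ of its coefficients are nonnegative. If $N=N_k$ for an integer $k$ with $2\le k\le m$, and if $|i-2N|\le2\sqrt N$, then

$$
44\,\sigma_i\ge\sum_{2\sqrt N<j\le N}\frac1j\ge\ln\frac{\sqrt N}3.
$$

The binomial distribution with parameters $4N$ and $1/2$ has mean $2N$ and variance $N$. By Chebyshev's inequality, it gives mass at least $3/4$ to these indices $i$. Whenever Proposition 4.1 applies to $\varphi$, it therefore produces

$$
\|x_{4N_k+1}\|\ge c\ln N_k-C\quad\text{for every integer }k\text{ with }2\le k\le m.\tag{4.2}
$$

Taking $m=+\infty$ proves (iii). For (ii), take the largest $m\ge2$ such that $4N_m+1\le\min\{d,n\}$. Then $\varphi$ has degree $3N_m<d$, and $4N_m^2+1>\min\{d,n\}$. The claim follows from (4.2) together with $\|x_0\|=1$. If no such $m$ exists, then $\min\{d,n\}\le64$, and $\|x_0\|=1$ suffices. $\square$

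**Remark 4.3** For maximal monotone operators satisfying (1.2), the sequence $(x_n)_{n\in\mathbb N}$ always converges if and only if $d=1$, by Theorem 1.2 and Example 3.3, which applies in any nonzero $\mathcal G$. It is always bounded if and only if $d<+\infty$, by Theorems 2.4 and 4.2(iii). Both thresholds are unchanged if $B$ is required to be a subdifferential. Thus, for $d\ge2$, Theorem 1.2 does not extend to the case where only one of the two operators is a subdifferential.
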